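# Variable Smoothing with Non-Euclidean Directions Can Diverge on Convex Problems: Exact Last-Iterate Rates in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Najar's MELMO algorithm minimizes $f(x)+g(Tx)$ by replacing $g$ with its Moreau envelope of parameter $\beta k^{-q}$ and moving a distance $\gamma k^{-p}$ along the output of a linear minimization oracle, where $0<q<p<1$. Its known guarantees concern stationarity of the best iterate. We ask whether the last iterate approaches the minimum when the problem is convex. We determine the worst-case objective gap after $K$ steps for every norm on $\mathbb R^n$, $n\ge3$, and every such $(p,q)$. With $s=1-2p+q$, the gap is $\Theta(K^{-q}+K^{-q(1-q)/(1+s)})$ if the norm comes from an inner product, and $\Theta(K^{-q}+K^{s})$ for all other norms. For the balanced schedule $(7/12,1/3)$, it therefore grows like $K^{1/6}$ in every non-Euclidean geometry. In the sign and spectral geometries, whenever $s>0$, we also construct a single convex problem on which the objective tends to $+\infty$ from a set of starting points of positive measure, while both stationarity certificates tend to zero.

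## 1 Introduction

Many estimation problems combine a smooth loss with a non-smooth penalty on linear features of the unknown. They have the form

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(Tx),\tag{P}$$

where $f$ has a Lipschitz gradient, $g:\mathbb R^m\to\mathbb R$ is Lipschitz and $T$ is linear. The LASSO and total variation denoising are convex examples.

MELMO [1] addresses (P) by normalized steepest descent on a sequence of smoothed objectives. The user chooses a norm, and a linear minimization oracle (LMO) over its unit ball turns each gradient into a direction. The $\ell_\infty$ norm gives sign updates, the $\ell_1$ norm gives coordinate updates, and the spectral norm gives the orthogonalized updates used by Muon. For step sizes of order $k^{-p}$ and smoothing parameters of order $k^{-q}$, Najar proves stationarity rates whose exponents are the same in all norms. The balanced choice $(p,q)=(7/12,1/3)$ is the more robust of the two schedules compared in the factorization experiments of [1].

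Those results show that some iterate has a small smoothed gradient. The basic algorithm, however, returns its last iterate. This suggests a more elementary question: *if (P) is convex and has a solution, does MELMO minimize it, and does the answer depend on the norm?*

Unsmoothed sign and spectral descent can stall on convex functions [5, 6]. Smoothing seems to remove the obstruction, since the condition $q<p$ makes the step negligible compared with the smoothing parameter. We show that this is not enough. Put

$$s=1-2p+q.$$

Our results are the following.

- In **every non-Euclidean norm** in dimension at least three, the worst-case gap of the last iterate is $\Theta(K^{\max\{-q,s\}})$. It tends to zero exactly when $2p-q>1$, however close the norm is to a Euclidean one.
- In Euclidean norms the gap tends to zero for all $0<q<p<1$, and we find its exact order. The two rates coincide exactly when $p-q\ge1/2$.
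- On a fixed problem, the objective converges to its minimum whenever $2p-q\ge1$. This threshold is sharp in the sign, spectral, $\ell_1$ and nuclear geometries of sufficiently large fixed size. Below it, the objective can tend to $+\infty$ along a run whose certificates tend to zero.
- The schedule $(3/4,1/4)$ keeps the $\mathcal O(k^{-1/4})$ composite stationarity guarantee of the two regimes in [1], and has objective gap $\Theta(K^{-1/4})$ in every norm.

### 1.1 Related Work

#### 1.1.1 Non-Euclidean Methods

The closest negative results are those of Karimireddy et al. [5] for sign descent and Parshakova et al. [6] for Muon. They give convex Lipschitz functions on which the unsmoothed methods fail to reach a minimizer. Our bounds allow smoothing, cover all non-Euclidean norms, and match an upper bound. As in [6], we pass from sign updates to spectral updates through the diagonal of a matrix.

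Richtárik and Qian [7] study methods in general norms for which the distance to the solution set need not decrease. Zaika and Shumaylov [8] characterize Hilbertian geometry through the stability threshold of gradient descent. In the Euclidean setting, Takezawa and Gorbunov [9] bound the last iterate of normalized gradient descent on a fixed Hölder-smooth objective.

#### 1.1.2 Non-smooth Optimization

Böhm and Wright [2] analyze Euclidean variable smoothing for weakly convex $g$. For convex problems, smoothing gives objective rates of $\mathcal O(1/k)$ with Euclidean acceleration [3], and $\mathcal O(k^{-1/2})$ with conditional gradients on a compact domain [4]. Neither analysis covers unconstrained LMO steps. Tao [10] gives non-convex counterexamples to convergence of the iterates of other variable smoothing schemes. Patel and Berahas [11] exhibit diverging objective values with vanishing gradients for gradient descent, on a non-convex function whose gradient is only locally Lipschitz.

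Several ideas in our proofs have earlier sources. The one-step descent inequality is that of [1]. Comparing the last iterate with earlier iterates follows Shamir and Zhang [13]. Our packing argument is in the spirit of length bounds for descent curves [14]. The recursion in Lemma 10 is of the fictitious-play type studied by Robinson [15].

## 2 Notation & Preliminaries

### 2.1 The Problem Class

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. We call it *Euclidean* if it is induced by an inner product. Write $\|T\|=\max_{\|x\|\le1}\|Tx\|_2$.

**Definition 1 (Convex instances).** The class $\mathcal P_M$ consists of all $(f,g,T,x_1)$, with $m$ arbitrary, such that:

- $f$ is convex and $\|\nabla f(x)-\nabla f(y)\|_*\le M\|x-y\|$;
- $g$ is convex and $M$-Lipschitz for $\|\cdot\|_2$, and $\|T\|\le M$;
- $F$ has a minimizer $x^\star$ with $\|x_1-x^\star\|\le M$.

We write $F^\star=F(x^\star)$.

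### 2.2 The Moreau Envelope

The envelope is $g^\beta(y)=\min_z\{g(z)+\|y-z\|_2^2/(2\beta)\}$, and the minimizer is $\operatorname{prox}_{\beta g}(y)$.

**Lemma 1.** *Let $g$ be convex and $M$-Lipschitz, and let $z=\operatorname{prox}_{\beta g}(y)$.*

1. *The function $g^\beta$ is convex with $1/\beta$-Lipschitz gradient, and $\nabla g^\beta(y)=(y-z)/\beta\in\partial g(z)$.*
2. *For every $\xi\in\partial g(y)$, we have $\|y-z\|_2\le\beta\|\xi\|_2$.*
3. *For $0<\beta'\le\beta$, we have $g^\beta\le g\le g^{\beta'}+\beta'M^2/2\le g^\beta+\beta M^2/2$.*

Parts 1 and 3 are standard; see [16, Chapter 12] and [3, Section 2]. Part 2 follows from the monotonicity inequality $\langle\xi-(y-z)/\beta,\,y-z\rangle\ge0$.

### 2.3 Linear Minimization Oracles and Euclidean Norms

Let $\operatorname{lmo}(v)=\arg\min_{\|d\|\le1}\langle v,d\rangle$. An exact oracle returns any element of this set. A $\delta$-inexact oracle, with $0\le\delta<1$, returns a point within distance $\delta$ of it. Oracles are exact unless stated otherwise.

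**Theorem 2 (Kakutani [12]).** *A three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

## 3 MELMO on Convex Problems

Fix $\gamma,\beta>0$ and $0<q<p<1$. Set $\gamma_k=\gamma k^{-p}$, $\beta_k=\beta k^{-q}$ and $F_k=f+g^{\beta_k}\circ T$. The algorithm of [1] is

$$\varphi_k=\nabla F_k(x_k),\qquad d_k\in\operatorname{lmo}(\varphi_k),\qquad x_{k+1}=x_k+\gamma_kd_k.$$

Let $z_k=\operatorname{prox}_{\beta_kg}(Tx_k)$. Following [1], the iterate $x_k$ has an *$\epsilon$-proxy certificate* if $\|\varphi_k\|_*\le\epsilon$ and $\|Tx_k-z_k\|_2\le\epsilon$. We study the worst-case gap

$$\mathcal E_K=\sup\{F(x_K)-F^\star:\ \text{runs on instances of }\mathcal P_M\}.$$

Constants may depend on the norm and on $p,q,\gamma,\beta,M,\delta$.

### 3.1 Convergence Analysis

**Theorem 3 (Exact last-iterate rate).** *Let $n\ge3$. There is $M_0$, depending on the norm and the schedules, such that the following holds for every $M\ge M_0$ as $K\to\infty$.*

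1. *If the norm is not Euclidean, then*
$$\mathcal E_K=\Theta\big(K^{-q}+K^{s}\big).$$
2. *If the norm is Euclidean, then*
$$\mathcal E_K=\Theta\big(K^{-q}+K^{-q(1-q)/(1+s)}\big).$$

*The upper bounds hold for all $n$ and $M$. The first upper bound holds in every norm and also with a $\delta$-inexact oracle. The lower bounds hold however the exact oracle breaks ties.*

Appendices A.2–A.5 contain the proof.

The term $K^s$ has two causes. First, descent directions of a non-Euclidean norm can add up to an ascent direction. In $\ell_\infty^3$, take $v_1=(3,-1,-1)$ and its two cyclic shifts $v_2,v_3$. Their LMO directions sum to $(1,1,1)$, along which all three linear forms increase. We show that every non-Euclidean norm has such a triple, and that the algorithm can be made to cycle through it.

Second, the LMO ignores the scale of the objective, while the Moreau envelope does not. If $g$ has slopes of size $\eta$, its kinks are rounded only over a width of order $\eta\beta_k$. When $\eta$ is a small multiple of $\gamma_K/\beta_K$, the first $K$ iterates can step over all the rounded regions. They then climb at slope $\eta$ for a distance of order $K\gamma_K$, and gain $K\gamma_K^2/\beta_K\asymp K^s$.

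The table evaluates Theorem 3 for the three power schedules used in [1] and for one further choice.

| $(p,q)$ | $s$ | Euclidean norms | All other norms |
|---|---|---|---|
| $(7/12,\,1/3)$ | $1/6$ | $K^{-4/21}$ | $K^{1/6}$ |
| $(2/3,\,1/3)$ | $0$ | $K^{-2/9}$ | $1$ |
| $(2/3,\,1/4)$ | $-1/12$ | $K^{-9/44}$ | $K^{-1/12}$ |
| $(3/4,\,1/4)$ | $-1/4$ | $K^{-1/4}$ | $K^{-1/4}$ |

**Corollary 4 (Balanced regime).** *In the setting of Theorem 3, let $(p,q)=(7/12,1/3)$. Then $\mathcal E_K$ is bounded if and only if the norm is Euclidean.*

For surjective $T$, the any-time theorem of [1] bounds the composite stationarity proxy by $\mathcal O(K^{\max\{p-1,-p,q-p,-q\}})$, provided $p\ne1/2$ and $s\ne0$.

**Corollary 5 (Objective-preserving regime).** *For a non-Euclidean norm in the setting of Theorem 3, $(p,q)=(3/4,1/4)$ is the unique pair for which both this stationarity bound and $\mathcal E_K$ are $\mathcal O(K^{-1/4})$.*

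Indeed, this pair satisfies both bounds, and the necessary conditions $p\le3/4$, $q\ge1/4$ and $2p-q\ge5/4$ have no other solution.

### 3.2 Certification on a Fixed Problem

The worst instance in Theorem 3 may depend on $K$. The next theorem concerns one problem and an infinite run.

**Theorem 6 (Divergence with vanishing certificates).**

1. *If $s\ge0$, then in every norm each run on a convex instance satisfies $F(x_k)-F^\star=o(k^s)$. Together with Theorem 3, this gives $F(x_k)\to F^\star$ whenever $2p-q\ge1$.*
2. *Let $0<\sigma<s$, and suppose that a linear map $T$ sends the unit ball onto $[-1,1]^{14}$. There is a convex Lipschitz $g:\mathbb R^{14}\to\mathbb R$ with minimum value zero such that, for $f=0$ and almost every $x_1$ in a nonempty open set, every run satisfies*
$$F(x_k)=\Omega(k^\sigma),\qquad 0<\|\varphi_k\|_*=\mathcal O(k^{q-p}),\qquad\|Tx_k-z_k\|_2=\mathcal O(k^{-p}).$$
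*If $p$ and $q$ are rational, $g$ is semialgebraic.*

See Appendices A.2 and A.6 for the proof.

Part 2 applies to $\ell_\infty^n$ for $n\ge14$. It applies to the spectral norm on matrices with at least 14 rows and columns, with $T$ reading 14 diagonal entries. It also applies to $\ell_1^n$ for $n\ge2^{13}$, by sending basis vectors to vertices of the cube. Reading the diagonal then covers the nuclear norm on sufficiently large matrices.

**Remark 1.** These runs satisfy the stationarity bounds of [1]. Since no $\varphi_k$ vanishes, the first index with an $\epsilon$-proxy certificate tends to infinity as $\epsilon\to0$. The objective value at a certified iterate therefore tends to $+\infty$ as the tolerance is tightened.

**Remark 2.** On a fixed problem with bounded sublevel sets, $F(x_k)\to F^\star$ for all $0<q<p<1$ (Appendix A.2). This gives no uniform guarantee. The lower bound $K^s$ persists for problems with a unique minimizer whose initial sublevel set is bounded and independent of $K$ (Appendix A.3).

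## 4 Discussion

The stationarity exponents proved in [1] are the same in all geometries, but the objective rates split the norms into exactly two classes. In a non-Euclidean norm, the accumulated descent error $\sum_k\gamma_k^2/\beta_k$ can be realized, up to a constant, as an increase of a convex objective. A power schedule intended to minimize such objectives uniformly must make this series converge.

Our constant in the general upper bound grows rapidly with the dimension, and we have not determined its best value. We prove divergence on a single problem with $q<p$ only for the norms in Theorem 6. Whether every non-Euclidean norm of sufficiently large dimension admits such a problem remains open, as does the exact rate for non-Euclidean planes.

## References

[1] F. Najar. Variable smoothing for weakly convex problems with non-Euclidean directions. arXiv:2608.04584, 2026.

[2] A. Böhm and S. J. Wright. Variable smoothing for weakly convex composite functions. *J. Optim. Theory Appl.* 188, 2021.

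[3] R. I. Boţ and A. Böhm. Variable smoothing for convex optimization problems using stochastic gradients. arXiv:1905.06553, 2019.

[4] A. Yurtsever, O. Fercoq, F. Locatello and V. Cevher. A conditional gradient framework for composite convex minimization with applications to semidefinite programming. *ICML*, 2018.

[5] S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[6] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

[7] P. Richtárik and X. Qian. Broximal gradient descent in general norms: convergence without Fejér monotonicity. arXiv:2611.24645, 2026.

[8] P. Zaika and Z. Shumaylov. Non-Euclidean gradient descent has many edges of stability. arXiv:2610.15223, 2026.

[9] Y. Takezawa and E. Gorbunov. Last-iterate convergence rate of normalized gradient descent under Hölder smoothness. arXiv:2610.06070, 2026.

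[10] M. Tao. Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859, 2026.

[11] V. Patel and A. S. Berahas. Gradient descent in the absence of global Lipschitz continuity of the gradients. arXiv:2210.02418, 2022.

[12] S. Kakutani. Some characterizations of Euclidean space. *Japanese J. Math.* 16, 93–97, 1939.

[13] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[14] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.

[15] J. Robinson. An iterative method of solving a game. *Ann. of Math.* 54, 1951.

[16] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

## Appendix A Proofs

### A.1 Preliminaries

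The letter $C$ denotes a constant that may change between occurrences. Put

$$\Gamma_k=\sum_{i<k}\gamma_i,\qquad e_k=F_k(x_k)+\tfrac12\beta_kM^2-F^\star.$$

For a constant $D$, every run satisfies $\|x_k-x^\star\|\le M+2\Gamma_k\le Dk^{1-p}$.

**Lemma 7.** *We have $0\le F(x_k)-F^\star\le e_k$, $e_1\le C$ and $\|\varphi_k\|_*\le C\sqrt{1+e_k}$. Moreover, with $c_0=(1-\delta)\gamma$ and a constant $C_1>0$,*

$$e_{k+1}\le e_k-c_0k^{-p}\|\varphi_k\|_*+C_1k^{s-1},\tag{1}$$

$$\langle\varphi_k,x_k-y\rangle\ge e_k-\tfrac12\beta_kM^2-(F(y)-F^\star)\quad\text{for all }y,\tag{2}$$

$$\langle\varphi_k,x_k-x_j\rangle\ge e_k-e_j\quad\text{for }j\le k.\tag{3}$$

*Proof.* By Lemma 1, the functions $\hat F_k=F_k+\beta_kM^2/2$ satisfy $F_k\le F\le\hat F_{k+1}\le\hat F_k$. This gives the first claim. Combined with convexity of $F_k$, it also gives (2) and (3).

The function $\hat F_k$ is $(M+M^2/\beta_k)$-smooth. The direction satisfies $\|d_k\|\le2$ and $\langle\varphi_k,d_k\rangle\le-(1-\delta)\|\varphi_k\|_*$. The descent lemma now gives (1), since $\gamma_k^2/\beta_k\asymp k^{s-1}$.

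Optimality gives $\nabla f(x^\star)=-T^*\xi$ for some $\xi\in\partial g(Tx^\star)$. Hence $\|\nabla f(x^\star)\|_*\le M^2$, which bounds $e_1$. By smooth convexity,

$$\frac{\|\nabla f(x_k)-\nabla f(x^\star)\|_*^2}{2M}\le f(x_k)-f(x^\star)+\langle\xi,Tx_k-Tx^\star\rangle\le e_k.$$

The remaining part of $\varphi_k$ has dual norm at most $M^2$. ∎

### A.2 Upper Bounds in an Arbitrary Norm

The next lemma shows that the gradient can be small relative to the gap on only a bounded number of time scales.

**Lemma 8.** *Let $B\ge1$ and $0\le\theta<1-p$. Suppose that a set $I$ of indices satisfies*

$$e_k\ge\beta_kM^2,\qquad k^{1-p}\|\varphi_k\|_*\le Be_k\qquad(k\in I),$$

$$e_j\le B(j/k)^\theta e_k\qquad(j,k\in I,\ k<j).$$

*Then $I$ is covered by at most $N$ intervals of the form $[k,\Lambda k]$, where $N$ and $\Lambda$ depend only on $B,\theta,D,p,n$.*

*Proof.* The points $u_k=(x_k-x^\star)/(Dk^{1-p})$ lie in the unit ball. For $k\in I$, inequality (2) gives $\langle\varphi_k,x_k-x^\star\rangle\ge e_k/2>0$. With $\hat\varphi_k=\varphi_k/\|\varphi_k\|_*$, it follows that

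$$\|\varphi_k\|_*\ge\frac{e_k}{2Dk^{1-p}},\qquad\langle\hat\varphi_k,u_k\rangle\ge\frac1{2BD}.$$

For $j>k$ in $I$, inequality (2) also gives $\langle\varphi_k,x_j-x_k\rangle\le e_j$. Therefore

$$\langle\hat\varphi_k,u_j\rangle\le(k/j)^{1-p}(1+2e_j/e_k)\le3B(k/j)^{1-p-\theta}.$$

Choose $\Lambda>1$ so that this is at most $1/(4BD)$ whenever $j>\Lambda k$. Then $\|u_j-u_k\|\ge1/(4BD)$ for such pairs.

Cover $I$ greedily by intervals $[k,\Lambda k]$ with $k\in I$. Their left endpoints give a $1/(4BD)$-separated subset of the unit ball. By volume comparison, there are at most $(1+8BD)^n$ of them. ∎

**Upper bound in Theorem 3(1).** Let $\alpha=\max\{-q,s\}>-1$ and $E_k=k^{-\alpha}e_k$. Put $\theta=(1-p)/2$, and fix a constant $R\ge\max\{e_1,\beta M^2,C_1/\theta\}$. If $E_k>R$, then $e_k\ge\beta_kM^2$, and (1) gives

$$e_{k+1}\le(1+\theta/k)e_k-c_0k^{-p}\|\varphi_k\|_*.\tag{4}$$

Suppose that $E_K>R$, and let $k_0<K$ be the last index with $E_{k_0}\le R$. By (1), $E_{k_0+1}\le2(R+C_1)$. By (4), $e_j\le2(j/k)^\theta e_k$ for $k_0<k<j\le K$. Lemma 8 thus applies, with $B=\max\{2,2/c_0\}$, to

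$$I=\{k:\ k_0<k<K,\ k^{1-p}\|\varphi_k\|_*\le Be_k\}.$$

For $k\in(k_0,K)\setminus I$, inequality (4) gives $e_{k+1}\le(1-1/k)e_k$, so $E_{k+1}\le E_k$. For $k\in I$, it gives $E_{k+1}\le(1+1/k)^2E_k$. The product of these factors over one covering interval is at most $(\Lambda+1)^2$. Hence

$$E_K\le2(R+C_1)(\Lambda+1)^{2N}.\qquad∎$$

**Proof of Theorem 6(1).** Now $\alpha=s\in[0,1-p)$, and we know that $E_k\le C$. Fix $\epsilon>0$ and consider the indices with

$$E_k\ge\epsilon,\qquad\beta_kM^2\le\epsilon,\qquad c_0k^{1-p}\|\varphi_k\|_*\le2C_1k^s.$$

They satisfy Lemma 8 with $\theta=s$ and a suitable $B$ depending on $\epsilon$, so there are finitely many. By (1), for all large $k$, the inequality $E_k\ge\epsilon$ then implies $E_{k+1}\le E_k-C_1/k$. In every case $E_{k+1}\le E_k+C_1/k$. Since $\sum1/k$ diverges, $\limsup E_k\le\epsilon$. ∎

For the first claim of Remark 2, bounded sublevel sets and convexity give $\|x_k-x^\star\|\le C_F(1+e_k)$, with $C_F$ depending on $F$. By (2), $\|\varphi_k\|_*$ is bounded away from zero when $e_k\ge\epsilon$ and $k$ is large. Since $k^{s-1}=o(k^{-p})$ and $\sum k^{-p}=\infty$, inequality (1) gives $\limsup e_k\le\epsilon$.

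### A.3 Lower Bounds in Theorem 3(1)

**The term $K^{-q}$, in any norm.** Take $\|v\|_*=1$ and set $Tx=t=\langle v,x\rangle$, $f=-t/2$, $g=|\cdot|$ and $x_1=0$. The derivative of $F_k$ with respect to $t$ has the sign of $t-\beta_k/2$. Thus $t_k$ increases by $\gamma_k$ if $t_k<\beta_k/2$, and it never changes by more than $\gamma_k$.

For large $k$ we have $\gamma_k\le\beta_k/4$, so the property $t_k\ge\beta_k/4$ is preserved. It is eventually attained because $\sum\gamma_k=\infty$. Hence $F(x_k)-F^\star\ge\beta_k/8$ for all large $k$.

For the term $K^s$, assume that $n\ge3$ and that the norm is not Euclidean. Inequalities between vectors are entrywise, $\mathbf 1=(1,1,1)$, and $A_j$ denotes column $j$ of a matrix $A$.

**Lemma 9 (An ascending triple).** *There are $v_1,v_2,v_3\in\mathbb R^n$ and an invertible $3\times3$ matrix $A$ such that $\langle v_i,d\rangle=A_{ij}$ for all $d\in\operatorname{lmo}(v_j)$. With $\nu_i=\|v_i\|_*$, they satisfy:*

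- *(a) $A_{ii}=-\nu_i$, and $-\nu_i<A_{ij}\le\nu_i$ for $i\ne j$;*
- *(b) $\lambda^\top A>0$ for some probability vector $\lambda>0$;*
- *(c) $\mathbf 1\in A\mathbb Z^3$.*

*Proof.* The dual norm violates the parallelogram law. Its restriction $N$ to some three-dimensional subspace $E$ is therefore not Euclidean. Let $\mathcal D\subset E$ be the set of differentiability points of $N$, which has full measure. For $v\in\mathcal D$ and $d\in\operatorname{lmo}(v)$, the restriction of $-d$ to $E$ is a subgradient of $N$ at $v$. Hence $\langle w,d\rangle=-N'(v)w$ for all $w\in E$.

For $w\in E\setminus\{0\}$, let $U_w=\{v\in\mathcal D:N'(v)w<0\}$. We claim that some $w$ lies in the convex cone generated by $U_w$.

Suppose not. Then for each $w$ this cone is a proper subset of $E$, so some nonzero linear form $\xi$ is nonpositive on $U_w$. Since $N'(v)w\le N(v+w)-N(v)$, the set $U_w$ contains all points of $\mathcal D$ near $-w$. This forces $\xi(w)>0$. Also, $N'(v)w\ge0$ at every $v\in\mathcal D$ with $\xi(v)>0$.

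By Fubini's theorem and continuity, $N(v+tw)\ge N(v)$ for all $v\in\ker\xi$ and $t\ge0$. Symmetry extends this to $t<0$. The projection onto $\ker\xi$ along $w$ thus has norm one, and its adjoint is a norm-one projection of $E^*$ onto $w^\perp$. Every plane in $E^*$ arises in this way, so $E^*$ is Euclidean by Theorem 2. This contradiction proves the claim.

By Carathéodory's theorem, $w=\sum_{i=1}^3\lambda_iv_i$ with $\lambda\ge0$ and unit vectors $v_i\in U_w$. Set $A_{ij}=-N'(v_j)v_i$. Then $A_{ii}=-1$, $|A_{ij}|\le1$ and $\lambda^\top A>0$.

Any $\mu\ge0$ with $\mu^\top A>0$ satisfies

$$\mu_j<\sum_{i\ne j}\mu_i\qquad(j=1,2,3),\tag{5}$$

and therefore $\mu>0$. If $A$ were singular, we could move $\lambda$ along a left null vector until one entry vanished, contradicting this. If $A_{ij}=-1$ with $i\ne j$, column $j$ would give $\lambda_l>\lambda_i+\lambda_j$ for the third index $l$, contradicting (5).

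Finally, choose $\zeta\in\mathbb Z^3$ in the nonempty open cone $\{A\zeta>0\}$, and divide $v_i$ by $(A\zeta)_i$. This rescales the rows of $A$ without changing the LMOs, and gives (c). Rescaling $\lambda$ accordingly gives (b). ∎

**Lemma 10 (An ascending cycle).** *There are $a>0$ and periodic sequences $j_k\in\{1,2,3\}$ and $\pi_k\in(0,\infty)^3$ such that*

$$A_{j_k}=a\mathbf 1+\pi_{k+1}-\pi_k,\qquad\pi_{k,j_k}>\pi_{k,i}\quad(i\ne j_k).$$

*Proof.* Choose $y_1$ so that no point of $y_1+A\mathbb Z^3$ has two equal coordinates. Define

$$j_k=\arg\max_iy_{k,i},\qquad y_{k+1}=y_k+A_{j_k}.$$

Put $\nu=\max_i\nu_i$ and $c=\min_j\lambda^\top A_j>0$.

On a time interval where $j_k$ stays in a pair $\{i,j\}$, the value $\max y_k$ exceeds its initial value by at most $2\nu$. To see this, average coordinates $i$ and $j$ with weights proportional to $1/\nu_i$ and $1/\nu_j$. By (a), this average never increases. When the leading index stays the same, the maximum decreases. When it changes, the two coordinates differ by at most $2\nu$, so the maximum is within $2\nu$ of the average.

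Let $W(y)=\max y-\lambda^\top y$, and fix an integer $L\ge2\nu/c$. If $W(y_k)>2\nu L$, the smallest coordinate of $y_k$ cannot lead at any of the times $k,\dots,k+L$. Therefore

$$W(y_{k+L})\le W(y_k)+2\nu-cL\le W(y_k).$$

Since $W$ changes by at most $2\nu$ per step, $W(y_k)$ is bounded. As $\lambda>0$, the sequence $y_k$ is bounded modulo $\mathbb R\mathbf 1$.

By (c), the image of the lattice $A\mathbb Z^3$ modulo $\mathbb R\mathbf 1$ is discrete. So $y_k$ takes finitely many values in the quotient and is eventually periodic there. After discarding initial terms, $y_{k+P}=y_k+Pa\mathbf 1$ for some $P\geq1$, and $a>0$ by (b). Take $\pi_k=y_k-ka\mathbf 1$, plus a large fixed multiple of $\mathbf 1$. ∎

**The term $K^s$.** *Step 1: decreasing step sizes.* Let $\bar\pi$ be the mean of $\pi_k$ over a period, and set

$$Y_k=a\Gamma_k\mathbf 1+\gamma_k\pi_k-\sum_{i\ge k}(\gamma_i-\gamma_{i+1})\pi_{i+1}.$$

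Then $Y_{k+1}=Y_k+\gamma_kA_{j_k}$. The differences $\gamma_i-\gamma_{i+1}$ decrease to zero, and the partial sums of $\pi_i-\bar\pi$ are bounded. Summation by parts gives

$$Y_k=a\Gamma_k\mathbf 1+\gamma_k(\pi_k-\bar\pi)+\mathcal O(\gamma_k/k).$$

We cancel the offset $\gamma_k\bar\pi$ by a convex change in each coordinate. Let $\omega$ be the piecewise linear function with $\omega(a\Gamma_k)=\gamma_k$ for $k\ge k_0$, extended linearly to the left. Its slopes are $-(1-\gamma_{k+1}/\gamma_k)/a$, which increase to zero. For large $k_0$, the functions

$$\psi_i(y)=y+\bar\pi_i\,\omega(y)$$

are therefore convex with slopes in $[1/2,1]$. Moreover,

$$\psi_i(Y_{k,i})=a\Gamma_k+\gamma_k\pi_{k,i}+o(\gamma_k).$$

By Lemma 10, there are $\mu>0$ and $k_1$ such that, for $k\ge k_1$,

$$Y_{k+1}=Y_k+\gamma_kA_{j_k},\qquad\psi_{j_k}(Y_{k,j_k})\ge\psi_i(Y_{k,i})+\mu\gamma_k\quad(i\ne j_k).\tag{6}$$

*Step 2: the initial steps.* Redefine the terms with $k<k_1$ backwards. Given $Y_{k+1}$, let $j_k$ maximize $\psi_j(Y_{k+1,j}+\gamma_k\nu_j)$ over $j$, and put $Y_k=Y_{k+1}-\gamma_kA_{j_k}$. By Lemma 9(a),

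$$Y_{k,i}\le Y_{k+1,i}+\gamma_k\nu_i,$$

with equality exactly when $i=j_k$. So $j_k$ is the unique maximizer of $\psi_i(Y_{k,i})$. After decreasing $\mu$, property (6) holds for all $k\ge1$.

*Step 3: the instance.* Let $Tx=(\langle v_i,x\rangle)_{i=1}^3$. Its range contains the columns of $A$, so it is surjective. Fix $x_1$ with $Tx_1=Y_1$. Put $H(y)=\max_i\psi_i(y_i)$ and $b=\min_kH(Y_k)-\mu\gamma_1$. Given $K$, take

$$f=0,\qquad g=\eta\max\{H-b,0\},\qquad\eta=\frac{\mu\gamma_K}{3\beta_K}.$$

The function $g$ is convex and $\eta$-Lipschitz, with $\eta\le\mu\gamma/(3\beta)$. The minimum $F^\star=0$ is attained on a set independent of $K$. All these instances therefore belong to one class $\mathcal P_{M_0}$.

Suppose that $Tx_k=Y_k$ and $k\le K$. Since $\gamma_k/\beta_k$ decreases, Lemma 1 gives

$$\|z_k-Y_k\|_2\le\beta_k\eta\le\mu\gamma_k/3.$$

By (6) and the choice of $b$, we have $g(y)=\eta(\psi_{j_k}(y_{j_k})-b)$ near $z_k$. Since $\varphi_k\in T^*\partial g(z_k)$, the gradient is a positive multiple of $v_{j_k}$. Hence $Tx_{k+1}=Y_{k+1}$. By induction,

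$$F(x_K)-F^\star=\eta\,(H(Y_K)-b)\sim\eta a\Gamma_K\asymp K^s.\qquad∎$$

For the second claim of Remark 2, fix $x^\star$ with $H(Tx^\star)\le b$. Use the operator $x\mapsto(Tx,x)$ and the function

$$g(y,z)=\eta\max\{H(y)-b,\ \epsilon\|z-x^\star\|_2\}.$$

We have $H(Y_k)-b-\mu\gamma_k/3\ge c'(1+\Gamma_k)$ for some $c'>0$, while $\|x_k-x^\star\|_2\le C(1+\Gamma_k)$. For a small fixed $\epsilon\in(0,1]$, the new term is thus inactive near every proximal point, and the induction is unchanged. Now $F/\eta$ is a fixed coercive function with unique minimizer $x^\star$.

### A.4 Upper Bound in Theorem 3(2)

After a linear change of variables, the norm is $\|\cdot\|_2$. If $\varphi_k\ne0$, then

$$\|x_{k+1}-y\|^2=\|x_k-y\|^2-2\gamma_k\frac{\langle\varphi_k,x_k-y\rangle}{\|\varphi_k\|}+\gamma_k^2.\tag{7}$$

*Step 1: the gap is nearly monotone.* We show that $e_k$ and $\|\varphi_k\|$ are bounded by constants, and that

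$$e_K\le e_j+Cj^{-q}\qquad(j\le K).\tag{8}$$

Let $l$ maximize $e_k$ over $[j,2j]$. On this interval, Lemma 7 bounds $\|\varphi_k\|$ by $V=C\sqrt{1+e_l}$. For each integer $i\ge0$ with $e_j+iV\gamma_j<e_l$, let $k_i$ be the last index in $[j,l]$ with $e_{k_i}\le e_j+iV\gamma_j$. Put $S_i=\sum_{k_i<k\le l}\gamma_k^2$.

Suppose that $k_{i+1}$ is defined. By (3), $\langle\varphi_k,x_k-x_{k_i}\rangle$ is positive for $k_i<k\le l$, and it exceeds $V\gamma_j$ for $k_{i+1}<k\le l$. By (7), the squared distance to $x_{k_i}$ increases by at most $\gamma_k^2$ at each step $k_i\le k\le k_{i+1}$. It decreases by at least $\gamma_k^2$ at each later step up to $l$. Since it stays nonnegative,

$$2S_{i+1}\le S_i+\gamma_j^2.$$

As $S_0\le j\gamma_j^2$, we obtain $S_i\le(2^{-i}j+1)\gamma_j^2$.

Take $i=\lceil\log_2j\rceil$. If $k_i$ is undefined, then $e_l\le e_j+iV\gamma_j$. Otherwise $S_i\le2\gamma_j^2$, which forces $l-k_i\le8$, and (3) gives $e_l\le e_{k_i}+8V\gamma_j$. Since $q<p$, both cases yield $e_l\le e_j+Cj^{-q}\sqrt{1+e_l}$. Consequently,

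$$\sqrt{1+e_l}\le\sqrt{1+e_j}+Cj^{-q}.$$

Applying this on $[j,2j],[2j,4j],\dots$ gives the same inequality, with a larger $C$, for every $l\ge j$. The case $j=1$ proves boundedness, and squaring proves (8).

*Step 2: a distance estimate.* Now let $V$ be a constant bounding all the gradients. Choose a constant $k_*$ such that $\beta_kM^2\ge2V\gamma_k$ for $k\ge k_*$. For $K\ge k_*$, let $J$ be the last index in $[k_*,K]$ with $e_J\le\beta_JM^2$, or let $J=k_*$ if there is none. By Step 1,

$$e_k\le CJ^{-q}\qquad(k\ge J).\tag{9}$$

For $J<k\le K$, we have $\langle\varphi_k,x_k-x^\star\rangle\ge e_k/2$ and $\gamma_k\le e_k/(2\|\varphi_k\|)$. Summing (7) with $y=x^\star$ gives

$$\sum_{J<k\le K}\frac{\gamma_ke_k}{\|\varphi_k\|}\le2\|x_{J+1}-x^\star\|^2\le CJ^{2-2p}.\tag{10}$$

*Step 3: contraction over dyadic intervals.* Let $J<j\le K/2$. Inequality (1) gives $\sum_{k=j}^{2j-1}\gamma_k\|\varphi_k\|\le e_j+Cj^s$. By (10) and Cauchy–Schwarz,

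$$\Big(\sum_{k=j}^{2j-1}\gamma_k\sqrt{e_k}\Big)^2\le CJ^{2-2p}(e_j+j^s).$$

Thus some $k\in[j,2j)$ has $e_k\le C(J/j)^{2-2p}(e_j+j^s)$. Using (8),

$$e_{2j}\le C(J/j)^{2-2p}e_j+Cb_j,\qquad b_j:=J^{2-2p}j^{q-1}+j^{-q}.$$

Choose a constant integer $\Lambda\ge2$ such that the coefficient of $e_j$ is at most $1/4$ for $j\ge\Lambda J$. We have $b_{2j}\ge b_j/2$, and $e_{\Lambda J}\le Cb_{\Lambda J}$ by (9). Induction along $j=2^i\Lambda J$, followed by (8), gives $e_K\le Cb_K$ if $K\ge\Lambda J$. If $K<\Lambda J$, the same bound follows from (9). Combining it with (9),

$$e_K\le CK^{-q}+C\min\{J^{-q},\,J^{2-2p}K^{q-1}\}.$$

The minimum is largest when $J^{1+s}=K^{1-q}$, where it equals $K^{-q(1-q)/(1+s)}$. ∎

### A.5 Lower Bound in Theorem 3(2)

Appendix A.3 gives the term $K^{-q}$, so assume $s>-q$. We use two orthonormal coordinates $(t,y)$. The smoothing bias will draw $t$ away from the solution, and an oscillation in $y$ will then slow its return. All limits refer to $K\to\infty$.

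*Step 1: parameters.* For a constant $\Lambda$, set

$$J=\lceil\Lambda K^{(1-q)/(1+s)}\rceil=o(K),\qquad R=\Gamma_J,\qquad\nu=\frac{\gamma_K}{100\beta_K}.$$

Define $\mu>0$ by $1/(4\mu)-\mu=R/\beta_J$, so that $\mu\sim\beta_J/(4R)$. Put $\kappa=\mu/\nu$. Since $\kappa K\gamma_K/R\asymp K^{1-q}J^{-1-s}$, we can fix $\Lambda$ so that, for large $K$,

$$\kappa K\gamma_K\le\epsilon R,\qquad\epsilon:=\min\{q/4,(1-p)/2\}.\tag{11}$$

In particular, $\kappa\to0$.

Take $f=\mu t$, $Tx=(t,0,y,t,y)$ and

$$g(z)=\max\{-2\mu z_1,z_2\}+\nu|z_3|+\max\{\ell(z_4,z_5),0\},$$

where the affine function $\ell$ is chosen below. The three terms use disjoint variables, so their envelopes add. By duality, the envelope of the first term at $(t,0)$ is

$$\max_{0\le\lambda\le1}\Big\{-2\mu\lambda t-\frac{\beta_k}2\big(4\mu^2\lambda^2+(1-\lambda)^2\big)\Big\}.$$

The maximizer is the projection of $(1-2\mu t/\beta_k)/(1+4\mu^2)$ onto $[0,1]$. Together with $f$, this term contributes the slope $\mu(1-2\lambda)=:S(t/\beta_k)$. The function $S$ is nondecreasing, has values in $[-\mu,\mu]$, and $S(t/\beta_k)$ has the sign of $t/\beta_k-R/\beta_J$.

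*Step 2: the trajectory from time $J$.* Write $\sigma_k=S(t_k/\beta_k)$, and define

$$t_J=R,\qquad t_{k+1}=t_k-\frac{\gamma_k\sigma_k}{\sqrt{\nu^2+\sigma_k^2}}\quad(J\le k<K).$$

By (11), each change is at most $\kappa\gamma_k\le\epsilon R/k$ in absolute value, and their total is at most $\epsilon R/(1-p)\le R/2$. Thus $t_k\ge R/2$, and

$$t_{k+1}/t_k\ge1-q/(2k)\ge\beta_{k+1}/\beta_k.$$

It follows that $\sigma_k$ is nondecreasing from $\sigma_J=0$, and that $t_k\le R$.

Set $c_k=\nu/\sqrt{\nu^2+\sigma_k^2}$ for $J\le k\le K$, and $c_k=c_K$ afterwards. This sequence is monotone with values in $[1-\kappa^2,1]$. Define

$$\rho_k=\sum_{i\ge k}(-1)^{i-k}c_i\gamma_i,\qquad y_k=(-1)^{k-J}\rho_k.$$

Summation by parts gives $\rho_k=\gamma_k(1/2+\mathcal O(1/k+\kappa^2))$, uniformly for $k\ge J$. In particular, $\rho_k>0$ and $y_{k+1}=y_k-c_k\gamma_k\operatorname{sign}y_k$.

*Step 3: the trajectory before time $J$.* For $k<J$, put $y_k=0$ and

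$$t_{J-1}=R+\sqrt{\gamma_{J-1}^2-\rho_J^2},\qquad t_k=t_{k+1}-\gamma_k\quad(k\le J-2).$$

Then $t_1=o(1)$, and $0<t_k<R$ for $k\le J-2$. With $x_k=(t_k,y_k)$, the unit vector $b=(x_{J-1}-x_J)/\gamma_{J-1}$ tends to $(\sqrt3/2,-1/2)$. Set

$$w=\nu b-(\sigma_{J-1},0),\qquad\ell(t,y)=\langle w,(t-R,y)\rangle-\nu\gamma_J/2.$$

Since $w=\nu(b+o(1))$, we have

$$\ell(x_{J-1})=(1/4+o(1))\nu\gamma_J\ge\beta_{J-1}\|w\|_2^2.$$

At all other $k\le K$, we have $t_k\le R$, and so $\ell(x_k)\le(-1/4+o(1))\nu\gamma_J<0$. The envelope of the last term of $g$ therefore has gradient $w$ at time $J-1$ and gradient zero at the other times.

Also, $|y_k|\ge\beta_k\nu$ for $J\le k\le K$. Consequently,

$$\varphi_k=\begin{cases}(\sigma_k,0)\text{ with }\sigma_k<0,&k\le J-2,\\ \nu b,&k=J-1,\\ (\sigma_k,\ \nu\operatorname{sign}y_k),&J\le k\le K.\end{cases}$$

These gradients generate exactly the prescribed trajectory.

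The objective is $F=\mu|t|+\nu|y|+\max\{\ell,0\}$, which vanishes at the origin. The instance belongs to $\mathcal P_2$ for large $K$, and

$$F(x_K)-F^\star\ge\mu R/2\asymp\beta_J\asymp K^{-q(1-q)/(1+s)}.\qquad∎$$

### A.6 Proof of Theorem 6(2)

If $d\in\operatorname{lmo}(T^*\xi)$, then $Td$ minimizes $\langle\xi,\cdot\rangle$ over the cube. Preimages under a linear surjection preserve open sets and null sets. It therefore suffices to treat $\ell_\infty^{14}$ with $T=I$. There, each coordinate moves by $\gamma_k$ against the sign of its partial derivative, and by at most $\gamma_k$ if that derivative is zero.

*Step 1: the function.* Fix an integer $r\ge2$ with $s-(p-q)/(r-1)\ge\sigma$, and put

$$a=1-\frac{p-q}{(1-p)(r-1)}.$$

Since $s>0$, we have $0<a<1$. Let $U(t)=t^a$ for $t\ge1$, and $U(t)=1+a(t-1)$ otherwise. This function is concave, increasing and Lipschitz.

Write $x=(c,u,t)\in\mathbb R^{10}\times\mathbb R^3\times\mathbb R$. Superscripts denote coordinates, and those of $c$ are taken modulo 10. The block $c$ will act as a clock that selects which coordinate of $u$ is pushed down. Fix a map $\iota:\mathbb Z/10\mathbb Z\to\{1,2,3\}$ that takes each value at most four times. Define

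$$H_i(c)=300c^i+c^{i-1}+c^{i-2}+c^{i-3}-c^{i-4}-c^{i-5}+|c^{i-6}|+|c^{i-7}|-c^{i-8}-c^{i-9},$$

$$h(x)=\max_i\{H_i(c)+u^{\iota(i)}\}+\frac16\sum_{j=1}^3\max\{-u^j,\ u^j-2U(t)\},$$

$$\Phi(h,t)=\max_{0\le\lambda\le1}\{r\lambda^{r-1}h-(r-1)\lambda^rt\},$$

$$\ell(x)=\Lambda\big(\tau-\tfrac12\gamma_{k_1-1}-t\big)+\sum_ic^i+\sum_ju^j,\qquad g(x)=\eta\max\{\Phi(h(x),t),\ \ell(x)\}.$$

We choose $k_1$, $\tau$ and $\Lambda$ large, in that order, and then $\eta>0$ small.

The function $g$ is convex, Lipschitz and nonnegative. It vanishes when $c=0$, $t=\tau$ and the $u^j$ are equal and sufficiently negative. It is semialgebraic if $a$ is rational. For $0<h<t$, we have $\Phi(h,t)=h^r/t^{r-1}$.

*Step 2: the intended motion.* Say that coordinate $c^{k-l}$ is in *state* $l\in\{0,\dots,9\}$ at time $k$. The table gives its intended position $\chi_l$ and its next move, both in units of $\gamma_k$.

| State $l$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
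|---|---|---|---|---|---|---|---|---|---|---|
| Position $\chi_l$ | $2$ | $1$ | $0$ | $-1$ | $-2$ | $-1$ | $0$ | $\pm1$ | $0$ | $1$ |
| Move | $-1$ | $-1$ | $-1$ | $-1$ | $1$ | $1$ | $-\operatorname{sign}$ | $-\operatorname{sign}$ | $1$ | $1$ |

Here "sign" is the sign of the coordinate's current value. Put $w_k^j=u_k^j-U(t_k)$. We will show that the run obeys the following rules.

- (R1) For every $k$, $t_{k+1}=t_k+\gamma_k$.
- (R2) For $k<k_1$, all coordinates of $c$ and $u$ decrease by $\gamma_k$.
- (R3) For $k\ge k_1$, the coordinates of $c$ move as in the table.
- (R4) For $k\ge k_1$, the coordinate $u^{\iota(k)}$ decreases by $\gamma_k$. Every other $u^j$ moves by at most $\gamma_k$, and by exactly $-\gamma_k\operatorname{sign}w_k^j$ if $|w_k^j|\ge\gamma_k$.

Under (R1) and (R2), $x_{k_1}$ is a fixed translate of $x_1$. Let $O$ be the open set of $x_1$ for which this translate is at $\ell_\infty$-distance less than $\gamma_{k_1}/40$ from the point

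$$c^{k_1-l}=\chi_l\gamma_{k_1}\ \ (\text{with }\chi_7=1),\qquad u^j=U(\tau),\qquad t=\tau.$$

Remove the null set on which some $c_1^i$ is a finite integer combination of the $\gamma_k$. Under the rules, no coordinate of $c$ then ever vanishes.

*Step 3: consequences of the rules.* Suppose that the rules hold before time $k\ge k_1$. We claim that

$$|c_k^{k-l}-\chi_l\gamma_k|\le\gamma_k/10,\qquad|w_k^j|\le40\gamma_k,\tag{12}$$

with either sign allowed in state 7.

Consider a coordinate in state 6 at time $i\ge k_1$, with value $b$ satisfying $0<|b|\le\gamma_i/20$. Its next ten moves have signs

$$(\varepsilon_0,\dots,\varepsilon_9)=(-\operatorname{sign}b,\ \operatorname{sign}b,\ 1,1,-1,-1,-1,-1,1,1).$$

These satisfy $\sum_l\varepsilon_l=0$ and $\sum_ll\varepsilon_l=\operatorname{sign}b$. With $\Delta=p\gamma_i/i$, we have $\gamma_{i+l}=\gamma_i-l\Delta+\mathcal O(\Delta/i)$. The coordinate therefore returns to state 6 with value

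$$b'=b-\Delta\operatorname{sign}b+\mathcal O(\Delta/i).$$

Since $\gamma_{i+10}\ge\gamma_i-10\Delta$, for large $k_1$ we get

$$|b'|\le\max\{|b|-0.9\Delta,\ 1.1\Delta\}\le\gamma_{i+10}/20.$$

Over at most ten steps, the deviation from the intended position changes by $\mathcal O(\gamma_i/i)$. Each coordinate thus satisfies the required bound on its first visit to state 6, and the first part of (12) follows.

For the second part, take $k_1$ and $\tau$ so large that $\gamma_{i+10}\ge0.99\gamma_i$ for $i\ge k_1$ and $U'\le0.1$ on $[\tau-\gamma_1,\infty)$. During the ten steps starting at time $i$, the quantity $w^j$ changes by at most $1.1\gamma_i$ per step. If $|w_i^j|\ge12\gamma_i$, it keeps its sign and has magnitude at least $\gamma_i$ throughout. If it is positive, all ten moves of $u^j$ are downward. If it is negative, at least six are upward, and $w^j$ gains at least $(6\cdot0.99-4-1)\gamma_i$. In all cases,

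$$|w_{i+10}^j|\le\max\{|w_i^j|-\gamma_i/2,\ 23\gamma_i\}.$$

By induction, $|w_i^j|\le24\gamma_i$ at the times $i=k_1,k_1+10,\dots$. This gives (12) at the intermediate times as well.

*Step 4: the algorithm obeys the rules.* Assume that they hold before time $k$. Let $B_k$ be the open Euclidean ball of radius $\gamma_k/10$ about $x_k$.

If $k\ge k_1$, then (12) gives, throughout $B_k$,

$$c^k\ge1.8\gamma_k,\qquad c^i\le1.2\gamma_k\ \ (i\not\equiv k),\qquad\|c\|_\infty\le2.2\gamma_k,\qquad|u^j-u^{j'}|\le81\gamma_k.$$

The term $i\equiv k$ in the first maximum defining $h$ thus exceeds all the others by at least $(180-39.6-81)\gamma_k>0$. Furthermore, with $w^j=u^j-U(t)$,

$$h=\tfrac12U(t)+\max_i\{H_i(c)+w^{\iota(i)}\}+\tfrac16\sum_j|w^j|=\tfrac12U(t)+\mathcal O(\gamma_1).$$

For large $\tau$, this gives $t^a/4\le h\le t^a<t$ on $B_k$. Since $t\asymp k^{1-p}$ there, the choice of $a$ yields

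$$0<-\partial_t\Phi\le\partial_h\Phi\le r\,t^{-(1-a)(r-1)}\le Ck^{q-p}.\tag{13}$$

The quantity $\tau-\gamma_{k_1-1}/2-t$ is at least $0.3\gamma_{k_1-1}$ on $B_k$ for $k<k_1$, and at most $-0.3\gamma_{k_1-1}$ for $k\ge k_1$. In the first case the balls lie in a fixed bounded set. In the second case $\sum c^i+\sum u^j\le3U(t)+C$. So one large $\Lambda$ ensures that $\ell>\Phi$ on $B_k$ when $k<k_1$, and $\ell<0$ on $B_k$ when $k\ge k_1$.

By (13), every subgradient of $g$ at $x_k$ now has Euclidean norm at most $C\eta k^{q-p}$, with $C$ independent of $k$, $\eta$ and $x_1\in O$. Choose $\eta$ so that this is at most $\gamma_k/(20\beta_k)$. Lemma 1 gives

$$\|x_k-z_k\|_2\le\gamma_k/20,\qquad\varphi_k=(x_k-z_k)/\beta_k\in\partial g(z_k).\tag{14}$$

In particular, $z_k\in B_k$.

For $k<k_1$, we obtain $\varphi_k=\eta\nabla\ell$, which gives (R1) and (R2). For $k\ge k_1$, the vector $\varphi_k$ is a positive multiple of a subgradient of $h$ at $z_k$, plus a negative multiple of the $t$-direction. We read off its signs.

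- The $t$-component is negative, because $h$ is nonincreasing in $t$. This gives (R1).
- Outside states 6 and 7, the $c$-components have the signs of the coefficients of $H_k$. In states 6 and 7, the component of $\varphi_k$ has the sign of the corresponding component of $z_k$ whenever the latter is nonzero. Since $x_k=z_k+\beta_k\varphi_k$, it has the sign of the component of $x_k$ in every case. This gives (R3).
- The $u^{\iota(k)}$-component is positive, since $1-1/6>0$. Every other $u^j$-component has the sign of $w_k^j$ when $|w_k^j|\ge\gamma_k$. This gives (R4).

The induction is complete.

*Step 5: the rates.* For $k\ge k_1$,

$$F(x_k)\ge\eta\,4^{-r}\,t_k^{1-r(1-a)}\asymp k^{\,s-(p-q)/(r-1)}\ge k^\sigma.$$

The two certificate bounds follow from (14). The $t$-component of $\varphi_k$ is negative at every step, so $\varphi_k\ne0$. ∎
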